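\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Expected $L_2$-discrepancy for convex partitions]{Expected $L_2$-discrepancy bounds for stratified sampling from convex partitions with unequal volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stratified sampling from partitions of $[0,1]^d$, with $d\ge2$ fixed, into $N$ convex cells whose volumes may differ. Jittered sampling has expected squared $L_2$-discrepancy of order $N^{-1-1/d}$, and no convex equivolume partition has a smaller order. We prove two theorems. First, we construct convex partitions that achieve $N^{-4d/(2d+g_d)}$ up to a power of $\ln N$, where $g_2=1$ and $g_d=\lceil\log_2(d+1)\rceil$ for $d\ge3$. This gains a power of $N$ in every dimension. Second, we prove a lower bound for all convex partitions. The optimal exponent is $8/5$ for $d=2$ and $3/2$ for $d=3$. For large $d$, both bounds have exponent $2-\Theta((\ln d)/d)$.
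\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A sampling scheme should cover its domain evenly. Discrepancy measures how far a given sample is from doing so, and it controls the error of numerical integration.

\textbf{$L_2$-discrepancy.} Let $\lambda$ be Lebesgue measure on $[0,1]^d$. For a set $P$ of $N$ points in the cube, put
\[
L_2^2(P)=\int_{[0,1]^d}\Big|\lambda([0,z))-\frac1N\#\big(P\cap[0,z)\big)\Big|^2dz .
\]
For fixed $d$, the least possible value of $L_2^2$ has order $N^{-2}(\ln N)^{d-1}$ \cite{Roth,CS}. Independent uniform points give order $N^{-1}$ on average.

In \textbf{stratified sampling}, the cube is divided into $N$ cells and one uniform point is drawn from each. When $N=b^d$ and the cells are congruent cubes, this is \textbf{jittered sampling}. Its expected star discrepancy was estimated in \cite{PS,Doerr}. Kirk and Pausinger \cite{KiP} showed that it has
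\[
\E L_2^2=b^{-2d}\Big[\Big(\frac b2\Big)^d-\Big(\frac b2-\frac16\Big)^d\Big]\asymp N^{-1-1/d}.
\]

Kiderlen and Pausinger \cite{KP} found a better convex equivolume partition by recutting two adjacent cubes. The gain has order $N^{-3}$. In the plane they raised it to order $N^{-3/2}$ by recutting many pairs. Xian and Xu \cite{XX}, whose paper is our starting point, placed this example in a one-parameter family of convex equivolume partitions. They proved that no member of the family is worse than jittered sampling, and that the best member satisfies
\begin{equation}\label{old}
\E L_2^2\le \frac{d}{N^{1+1/d}}-\frac{2}{45\cdot3^{d-2}N^{3}} .
\end{equation}
Unequal volumes are known to help for $N=2$ \cite{PRS,KP2}, and they were explored numerically in \cite{CKP}. Xian and Xu \cite{XX2} used two unequal convex cells to obtain a further gain of order $N^{-3}$, and \cite{Xu} considers that model for the star discrepancy. None of these results changes the order $N^{-1-1/d}$. Whether a stratified sample can do so is asked in \cite[Section 4]{KP}.

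We keep convex cells, one uniform point per cell and the weights $1/N$, but we let the volumes differ. For convex cells this relaxation is necessary if the order is to improve (Corollary \ref{comp}). First, for every $d\ge2$ we construct convex partitions $\Omega_N$ with $N$ cells such that
\[
\E L_2^2(P_{\Omega_N})\le c_d\,N^{-\frac{4d}{2d+g_d}}(\ln N)^{4d-2}.
\]
Second, we show that every convex partition $\Omega$ with $N$ cells satisfies
\[
\E L_2^2(P_{\Omega})\ge c'_d\,N^{-\frac{4d}{2d+h_d}} .
\]
Here $c_d,c_d'>0$ depend only on $d$, $g_2=h_2=1$, and for $d\ge3$
\begin{equation}\label{gh}
g_d=\lceil\log_2(d+1)\rceil,\qquad h_d=\max\{2,\ \ln d-\ln(2+\ln d)-1\}.
\end{equation}
The two exponents agree for $d=2,3$. For $d\ge4$ a gap remains, but $g_d/h_d\to1/\ln2$. As $d$ grows, the exponent in \eqref{old} tends to $1$, whereas ours tends to $2$, the exponent of the best deterministic point sets.

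Both theorems rest on one geometric question: how many large convex cells are needed so that tiny cells can be inserted near every point of the cube? Section \ref{prelim} describes our partitions and lists the known results we use. Section \ref{results} states the theorems and gives examples. Section \ref{proofs} contains the proofs, and Section \ref{conclu} concludes.

\section{Preliminaries on stratified sampling and the partition model}\label{prelim}

Throughout, $d\ge2$. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$. All boxes are axis-parallel. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$.

\subsection{Stratified sampling}
A \emph{convex partition} $\Omega$ is a finite family of closed convex sets, called \emph{cells}, which have nonempty and pairwise disjoint interiors and whose union is $[0,1]^d$. Let $\lambda_C$ be the uniform probability measure on a cell $C$. The sample $P_\Omega$ consists of independent points with the laws $\lambda_C$, $C\in\Omega$. For a signed measure $\sigma$ and a cell $C$, write
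\[
\|\sigma\|_D^2=\int_{[0,1]^d}\sigma([0,z))^2\,dz,\qquad
V(C)=\int_{[0,1]^d}\lambda_C([0,z))\big(1-\lambda_C([0,z))\big)\,dz .
\]
Put $\nu_\Omega=\sum_{C\in\Omega}\lambda_C$ and $N=|\Omega|$. Splitting the mean square into bias and variance gives
\begin{equation}\label{bv}
N^2\,\E L_2^2(P_\Omega)=\|\nu_\Omega-N\lambda\|_D^2+\sum_{C\in\Omega}V(C).
\end{equation}

\subsection{The partition model}\label{model}
The construction depends on a large real number $m$. We write $L=\ln m$.

\textbf{Step one: a lattice.}
A lattice $\Gamma\subset\R^d$ is \emph{admissible} if $|x_1\cdots x_d|$ is bounded away from zero on $\Gamma\setminus\{0\}$. The integers of a totally real number field of degree $d$ provide an example. Fix an admissible lattice $\Gamma=G^{-1}\Z^d$ with $|\det G|=1$. Skriganov \cite{Skr} proved that every box $B$ contains $\operatorname{vol}B+O(\ln^{d-1}(2+\operatorname{vol}B))$ points of $\Gamma$. Put
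\[
y(x)=mGx,\qquad X=\{x\in(0,1)^d: y(x)\in\Z^d\}.
\]
No two lattice points share a coordinate. Hence every box $B\subset[0,1]^d$, with or without its faces, satisfies
\begin{equation}\label{skr}
\#(X\cap B)=m^d\lambda(B)+O(L^{d-1}).
\end{equation}

\textbf{Step two: a frame with a vertex near each lattice point.}
We define a convex partition $\Pi$, called the \emph{frame}. Sets with empty interior are discarded. For $d=2$, the cells of $\Pi$ are the sets $\{x\in[0,1]^2:y(x)\in p+[0,1]^2\}$ with $p\in\Z^2$.

For $d\ge3$, arrange the coordinates in a binary tree, in which $i$ has the children $2i$ and $2i+1$. Let $0<\varepsilon\le1$ and $\phi_k(t)=kt-k(k-1)/2$. Set $u_i=0$ for $i>d$, and for $i=d,d-1,\dots,1$ define
\begin{equation}\label{ui}
u_i(y)=\max_{k\in\Z}\big\{\phi_k(y_i)+\varepsilon\,u_{2i+(k\bmod2)}(y)\big\}.
\end{equation}
Each $u_i$ is convex and depends only on coordinates of index at least $i$.

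A sequence of integers $k_1,k_2,\dots$ determines the path $i_1=1$, $i_{j+1}=2i_j+(k_j\bmod 2)$. Call $\mathbf k=(k_1,\dots,k_s)$ a \emph{word} if $i_s\le d<i_{s+1}$. Since $i_s\ge2^{s-1}$, every word has length $s\le g_d$. Unfolding \eqref{ui} gives
\[
u_1=\max_{\mathbf k}\ell_{\mathbf k},\qquad \ell_{\mathbf k}(y)=\sum_{j=1}^s\varepsilon^{j-1}\phi_{k_j}(y_{i_j}),
\]
and different words give different affine functions. The cells of $\Pi$ are the polytopes
\[
C_{\mathbf k}=\{x\in[0,1]^d: u_1(y(x))=\ell_{\mathbf k}(y(x))\}.
\]
Thus $\Pi$ is a power diagram \cite{Aur}. It is classical that such diagrams can have far more vertices than cells \cite{Klee,Aur}. We also need the vertices to be in prescribed places. Lemma \ref{frame} shows that, for small $\varepsilon$, each $x\in X$ is close to a vertex $v_x$ of some cell.

\textbf{Step three: tiny cells at the vertices.}
Let positive integers $n_x$, $x\in X$, be given. For each $x$, choose a cell of $\Pi$ with vertex $v_x$, and cut off a small cap around $v_x$ with a hyperplane. Take the caps small enough to be disjoint. What remains of each cell is still convex. Divide the cap at $v_x$ into $n_x$ pieces by parallel hyperplanes. The result is a convex partition with $|\Pi|+\sum_x n_x$ cells.

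\subsection{Known results}
Besides Skriganov's theorem, we use the following four facts.

\begin{enumerate}
\item[(K1)] \emph{Beck--Fiala theorem} \cite{BF}. Let real numbers $t_x$ be indexed by a finite set, and consider a family of subsets in which each index occurs at most $D$ times, where $D\ge1$. There are integers $n_x$ with $|n_x-t_x|\le1$ such that $|\sum_{x\in S}(n_x-t_x)|\le D$ for every $S$ in the family.
\item[(K2)] \emph{Simplicial partition theorem} \cite{Mat}. Take $n$ points in $\R^d$, no $d+1$ of them on a hyperplane, and an integer $s$ with $d+1\le s<n$. The points can be split into classes with sizes in $[s,2s)$, each contained in an open simplex, so that every hyperplane meets $O((n/s)^{1-1/d})$ of the simplices. The simplices may be unbounded. Intersecting them with a large cube, we obtain bounded open polytopes with $O(1)$ vertices each.
\item[(K3)] \emph{Cutting lemma} \cite{CF,Mat}. Given $p$ hyperplanes in $\R^j$, counted with multiplicity, where $j\le d$, and given $M\ge1$, one can divide $\R^j$ into $O(M^j)$ possibly unbounded simplices so that the interior of each meets at most $p/M$ of the hyperplanes.
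\item[(K4)] If $w_1,\dots,w_p$ span $\R^k$, then the set of sign vectors $(\sgn\langle w_i,y\rangle)_{i\le p}$, $y\in\R^k$, is determined by the signs of the determinants $\det(w_{i_1},\dots,w_{i_k})$ \cite[Chapter 3]{OM}.
\end{enumerate}

\section{Expected $L_2$-discrepancy for convex partitions}\label{results}

\subsection{Upper bound under the new partitions}

\begin{thm}\label{upper}
Let $d\ge2$. For every $N\ge2$ there is a convex partition $\Omega_N$ of $[0,1]^d$ into $N$ cells, not required to have equal volumes, such that
\[
\E L_2^2(P_{\Omega_N})\le c_d\,N^{-\frac{4d}{2d+g_d}}(\ln N)^{4d-2}.
\]
Here $c_d$ depends only on $d$, $g_2=1$, and $g_d$ is given by \eqref{gh} for $d\ge3$.
\end{thm}

\begin{cor}\label{comp}
Let $d\ge2$ and $N\ge2$. Every convex equivolume partition $\Omega$ with $N$ cells satisfies $\E L_2^2(P_\Omega)\gtrsim N^{-1-1/d}$. Consequently
\[
\frac{\E L_2^2(P_{\Omega_N})}{\E L_2^2(P_{\Omega})}\lesssim N^{-\beta_d}(\ln N)^{4d-2},\qquad
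\beta_d=\frac{4d}{2d+g_d}-1-\frac1d>0 .
\]
\end{cor}

\begin{rem}
The corollary applies to jittered sampling and to all the partitions of \cite{KP,XX}. It gives an improvement once $N$ is large in terms of $d$. There is a price: most cells of $\Omega_N$ are tiny, and the sample mean is no longer an unbiased estimator of the integral. The bias is included in the bound.
\end{rem}

\subsection{Lower bound for all convex partitions}

\begin{thm}\label{lower}
Let $d\ge2$. Every convex partition $\Omega$ of $[0,1]^d$ into $N$ cells satisfies
\[
\E L_2^2(P_{\Omega})\ge c_d'\,N^{-\frac{4d}{2d+h_d}} .
\]
Here $c'_d>0$ depends only on $d$, $h_2=1$, and $h_d$ is given by \eqref{gh} for $d\ge3$.
\end{thm}

Let $\mathcal E_d(N)$ be the infimum of $\E L_2^2(P_\Omega)$ over all convex partitions with $N$ cells. Let $\underline\alpha_d$ and $\overline\alpha_d$ be the lower and upper limits of $-\ln\mathcal E_d(N)/\ln N$ as $N\to\infty$. The next statement follows at once from the two theorems.

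\begin{cor}
We have $\underline\alpha_2=\overline\alpha_2=8/5$ and $\underline\alpha_3=\overline\alpha_3=3/2$. As $d\to\infty$,
\[
(1-o(1))\frac{\ln d}{d}\le2-\overline\alpha_d\le2-\underline\alpha_d\le(1+o(1))\frac{\log_2d}{d}.
\]
\end{cor}

\begin{rem}
Theorem \ref{lower} fails without convexity. Take $N-1$ tiny cubes at the points of an optimal deterministic set, and let their complement be the last cell. This gives $\E L_2^2\lesssim N^{-2}(\ln N)^{d-1}$.
\end{rem}

\subsection{Some examples}\mbox{}

\textbf{Example 1.} For $d=2$ the frame consists of about $m^2$ parallelograms. The exponent rises from $3/2$ for jittered sampling to the optimal value $8/5$.

\textbf{Example 2.} For $d=3$ the frame is a slightly perturbed woodpile. It has $O(m)$ layers of $O(m)$ rods each, and the direction of the rods alternates between layers. Each crossing of two gaps produces a vertex. The exponent rises from $4/3$ to the optimal value $3/2$.

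\textbf{Example 3.} For $d=15$ the frame has $O(m^4)$ cells and a vertex near each of about $m^{15}$ lattice points. The exponent rises from $16/15\approx1.07$ to $30/17\approx1.76$. No sequence of convex partitions has an exponent above $15/8$.

\section{Proofs}\label{proofs}

We first show that the variance in \eqref{bv} is governed by the diameters of the cells.

\begin{lma}\label{var}
Every cell $C$ satisfies $V(C)\lesssim\diam C$. If $C$ meets $[0,\frac12]^d$, then also $V(C)\gtrsim\diam C$.
\end{lma}

\begin{proof}
Let $\rho(x,x')$ be the volume of the set of $z$ for which $[0,z)$ contains exactly one of $x,x'$. Then $V(C)=\frac12\iint\rho\,d\lambda_C\,d\lambda_C$. The first claim follows from $\rho(x,x')\le\sum_j|x_j-x_j'|$.

For $x,x'\in[0,\frac34]^d$ we have $\rho(x,x')\ge4^{1-d}\max_j|x_j-x'_j|$. Take $a\in C\cap[0,\frac12]^d$ and put $C'=\frac12(a+C)\subset C\cap[0,\frac34]^d$. Let $p,p'\in C'$ be at distance $\diam C'$. The sets $p+\frac14(C'-p)$ and $p'+\frac14(C'-p')$ lie in $C'$. Each has $\lambda_C$-measure $8^{-d}$, and their distance is at least $\frac14\diam C$. This proves the second claim.
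\end{proof}

\subsection{Two lemmas on the frame}
In this subsection and the next, $g=g_d$ and $m$ is large. Note that $g\le d-1$.

\begin{lma}\label{frame}
Let $\eta>0$. If $\varepsilon$ is small enough in terms of $m$ and $\eta$, the frame has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{C\in\Pi}\diam C\lesssim m^g$.
\item[(ii)] $\nu_\Pi=\kappa\lambda+w\lambda+\sigma$, where $\kappa\in[0,m^d]$ is a constant, $\|w\|_{L_2}\lesssim m^{(g+d)/2}$, and $\sigma$ has total variation $\|\sigma\|_{TV}\lesssim m^{g/2+d/4}$.
\item[(iii)] Each $x\in X$ is within distance $\eta$ of a vertex $v_x$ of a cell of $\Pi$.
\end{enumerate}
\end{lma}

\begin{proof}
For $d=2$ there are $O(m^2)$ cells, each of diameter $O(1/m)$, and we may take $v_x=x$. All but $O(m)$ cells have area $m^{-2}$, and the others are smaller. So (ii) holds with $\kappa=m^2$ and $w=0$.

Let $d\ge3$. Choose $A$ such that $|u_i(y)|\le A$ for all $i$, all $\varepsilon\le1$, and all $y$ within sup-distance $1$ of $y([0,1]^d)$. Assume $2\varepsilon A<\frac14$. Since $\phi_{k+1}(t)-\phi_k(t)=t-k$, at such points $y$ we have
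\begin{equation}\label{maxi}
|y_i-k+\tfrac12|\le\tfrac14\ \Longrightarrow\ k\text{ attains the maximum in \eqref{ui}}\ \Longrightarrow\ |y_i-k+\tfrac12|\le1 .
\end{equation}
Moreover, a point $x$ of the cube lies in $C_{\mathbf k}$ exactly when each $k_j$ attains the maximum defining $u_{i_j}(y(x))$.

Fix one of the $O(1)$ paths $(i_1,\dots,i_s)$. Let $Z\subset\R^s$ be the image of $[\frac1m,1-\frac1m]^d$ under $x\mapsto(y_{i_j}(x))_{j\le s}$. It is a translate of $(m-2)Z_0$ for a fixed $s$-dimensional polytope $Z_0$. If $\mathbf k$ has this path and $C_{\mathbf k}\neq\emptyset$, then by \eqref{maxi} the point $(k_j-\frac12)_{j\le s}$ is within distance $O(1)$ of $Z$. Hence there are $O(m^s)$ such words, and (i) follows.

For all but $O(m^{s-1})$ of these words the point lies in $Z$. Then \eqref{maxi} shows that $C_{\mathbf k}$ contains a ball of radius $\gtrsim1/m$. Let $w\lambda$ be the sum of $\lambda_C$ over all cells of this kind, let $\sigma$ be the sum over the other cells, and let $\kappa=0$. We get
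\[
\|w\|_{L_2}^2=\sum\frac1{\lambda(C)}\lesssim m^{g+d},\qquad\|\sigma\|_{TV}\lesssim m^{g-1}.
\]
Since $d\ge2^{g-1}\ge2g-2$, we have $g-1\le g/2+d/4$. This proves (ii).

For (iii), let $p=y(x)\in\Z^d$. Define $y^*$ by descending induction on $i$:
\[
y_i^*=p_i+\varepsilon\big(u_{2i+(p_i\bmod2)}(y^*)-u_{2i+((p_i+1)\bmod2)}(y^*)\big).
\]
The right side involves only coordinates of index greater than $i$, and $|y_i^*-p_i|\le2\varepsilon A$. For small $\varepsilon$, the point $v_x$ with $y(v_x)=y^*$ therefore lies in the cube, within distance $\eta$ of $x$. At $y^*$ the terms $k=p_i$ and $k=p_i+1$ in \eqref{ui} are equal. By \eqref{maxi} no other term is maximal, so both attain the maximum.

Suppose that $v_x$ is the midpoint of a segment contained in a cell. Then $u_1$ is affine on the corresponding segment $S$ with midpoint $y^*$. A convex function that lies below an affine function on $S$, and meets it at the midpoint, equals it on $S$. So if $u_i$ is affine on $S$, both maximal terms equal $u_i$ on $S$, and then $u_{2i}$ and $u_{2i+1}$ are affine on $S$. By induction, the two maximal terms agree on $S$ for every $i\le d$. Their difference is $y_i$ plus a function of the later coordinates. Hence $y_d,y_{d-1},\dots,y_1$ are all constant on $S$. The segment is a single point, so $v_x$ is a vertex of every cell containing it.
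\end{proof}

The sample points in the frame cells create a bias, which we cancel by adjusting the numbers $n_x$. For this we smooth $\nu_\Pi$ by truncation to a hyperbolic cross. The truncation level $|X|^{1/2}$ is familiar from lattice sampling; see \cite{BKUV}. Put
\[
\|f\|_*=\sum_{J\subset\{1,\dots,d\}}\|\partial_Jf\|_{L_2},
\]
where $\partial_J$ differentiates once in each variable of $J$.

\begin{lma}\label{smooth}
Let $E=m^{g/2}L^{(d-1)/2}$. There is a smooth function $f$ with
\[
\int f\,d\lambda=|\Pi|,\qquad\|\nu_\Pi-f\lambda\|_D\lesssim E,\qquad\|f\|_*\lesssim m^dE .
\]
\end{lma}

\begin{proof}
Let $e_0=1$ and $e_n(t)=\sqrt2\cos(\pi nt)$ for $n\ge1$. The tensor products $e_{\mathbf n}$ form an orthonormal basis. Expand the bounded density of $\nu_\Pi$ as $\sum a_{\mathbf n}e_{\mathbf n}$. Put $r(\mathbf n)=\prod_j\max\{1,n_j\}$, $R=m^{d/2}$ and
\[
f=\sum_{r(\mathbf n)\le R}a_{\mathbf n}e_{\mathbf n}.
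\]
The constant term is retained, so $\int f\,d\lambda=|\Pi|$.

The primitives of the $e_n$ are $z$ and $\sqrt2\sin(\pi nz)/(\pi n)$. So the functions $z\mapsto\int_{[0,z)}e_{\mathbf n}$ have norms at most $1/r(\mathbf n)$, and they are orthogonal once the set $\{j:n_j=0\}$ is fixed. For each $J$, the functions $\partial_Je_{\mathbf n}$ are orthogonal and have norms $O(r(\mathbf n))$.

We now use Lemma \ref{frame}(ii). Apply Parseval's identity to $w$, and bound each coefficient of $\sigma$ by $2^{d/2}\|\sigma\|_{TV}$. There are $O(T\ln^{d-1}(2T))$ indices with $r(\mathbf n)\le T$. Therefore
\begin{align*}
\|\nu_\Pi-f\lambda\|_D^2&\lesssim\sum_{r(\mathbf n)>R}\frac{a_{\mathbf n}^2}{r(\mathbf n)^2}\lesssim R^{-2}\|w\|_{L_2}^2+R^{-1}L^{d-1}\|\sigma\|_{TV}^2\lesssim E^2,\\
\|f\|_*^2&\lesssim\sum_{r(\mathbf n)\le R}r(\mathbf n)^2a_{\mathbf n}^2\lesssim\kappa^2+R^2\|w\|_{L_2}^2+R^3L^{d-1}\|\sigma\|_{TV}^2\lesssim m^{2d}E^2.\qedhere
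\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We may assume that $N$ is large. Define $m$ by
\[
N=m^{d+g/2}L^d .
\]
Take $\eta\le N^{-2}$ so small that the vertices $v_x$ of Lemma \ref{frame} are distinct. Let $f$ be given by Lemma \ref{smooth}.

Every smooth function $\psi$ on the cube satisfies
\[
\psi(x)=\sum_J\int_{[0,1]^d}\partial_J\psi(t)\prod_{j\in J}\big(t_j-\mathbf 1_{x_j<t_j}\big)\,dt .
\]
In one variable this is integration by parts, and the general case follows one variable at a time. Hence $\sup|\psi|\le\|\psi\|_*$. Expanding the product into indicators of boxes and using \eqref{skr}, we also obtain the Koksma--Hlawka type bound
\[
\Big|m^{-d}\sum_{x\in X\cap B}\psi(x)-\int_B\psi\,d\lambda\Big|\lesssim m^{-d}L^{d-1}\|\psi\|_*
\]
for every box $B$ in the cube. For $\psi=N-f$ we have $\|\psi\|_*\lesssim N$, so the right side is $O(m^{g/2}L^{2d-1})$.

Put $t_x=m^{-d}(N-f(x))+\tau$, with the constant $\tau$ chosen so that $\sum_xt_x=N-|\Pi|$. Taking $B=[0,1]^d$ shows that $|\tau|\,|X|\lesssim m^{g/2}L^{2d-1}$, and in particular $\tau=o(1)$. Thus, for every box $B$,
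\begin{equation}\label{weights}
\sum_{x\in X\cap B}t_x=\int_B(N-f)\,d\lambda+O(m^{g/2}L^{2d-1}).
\end{equation}
Since $\sup|f|\lesssim m^dE=o(N)$, we also have $t_x\ge\frac12m^{g/2}L^d$.

We round the $t_x$ by Beck's method for boxes \cite{Beck}. Rank the points of $X$ in each coordinate, and consider the subsets of $X$ obtained by restricting each rank to a dyadic interval. Each point lies in $O(L^d)$ of these subsets, and each $X\cap B$ is a disjoint union of $O(L^d)$ of them. By (K1) there are integers $n_x$ with $|n_x-t_x|\le1$ and $\sum_{X\cap B}(n_x-t_x)=O(L^{2d})$ for all $B$. Change one $n_x$ by $O(L^{2d})$ so that $\sum_xn_x=N-|\Pi|$. All the $n_x$ are positive, and \eqref{weights} holds with $n_x$ in place of $t_x$. Together with Lemma \ref{smooth}, this gives
\begin{equation}\label{ideal}
\Big\|\nu_\Pi+\sum_{x\in X}n_x\delta_x-N\lambda\Big\|_D\lesssim m^{g/2}L^{2d-1},
\end{equation}
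where $\delta_x$ is the unit mass at $x$.

Let $\Omega_N$ be the partition of Step three. It has exactly $N$ cells. Choose the caps with diameter at most $\eta$, and so small that removing them changes the measures $\lambda_C$, $C\in\Pi$, by at most $1$ in total variation altogether. A piece $C$ of the cap at $v_x$ lies within distance $2\eta$ of $x$, so $\|\lambda_C-\delta_x\|_D\lesssim\sqrt\eta\le1/N$. Hence $\|\nu_{\Omega_N}-N\lambda\|_D$ differs from the left side of \eqref{ideal} by $O(1)$. The diameters of the cells sum to $O(m^g)$. By \eqref{bv} and Lemma \ref{var},
\[
\E L_2^2(P_{\Omega_N})\lesssim N^{-2}m^gL^{4d-2}.
\]
The theorem follows because $m\le N^{2/(2d+g)}$.\qed

\subsection{Proof of Corollary \ref{comp}}
At least $2^{-d}N$ cells of $\Omega$ meet $[0,\frac12]^d$, and each has diameter at least $N^{-1/d}$. So \eqref{bv} and Lemma \ref{var} give the lower bound. Since $g_d\le d-1$, we have $(d+1)(2d+g_d)\le4d^2-(d-1)^2<4d^2$, which means $\beta_d>0$.\qed

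\subsection{Polyhedra with few facets have few separated vertices}
We shall use the following observation twice.

\begin{enumerate}
\item[(P)] Let $Y\subset\R^d$ be $r$-separated with $\diam Y\le D$, where $D\ge r$. Suppose that a $k$-dimensional subspace $W$ satisfies $\dist(x-x',W)\ge\eta|x-x'|$ for all $x,x'\in Y$, where $\eta>0$. Then $|Y|\le c(d,\eta)(D/r)^{d-k}$.
\end{enumerate}
Indeed, orthogonal projection onto $W^\perp$ maps $Y$ injectively to an $\eta r$-separated set.

The next lemma is the source of the logarithm in $h_d$. Its proof is a divide-and-conquer argument of the kind used in range searching \cite{Mat}. Write $H_k=1+\frac12+\dots+\frac1k$.

\begin{lma}\label{few}
Let $1\le k\le d$ and $m\ge1$. Let $Q\subset\R^d$ have nonempty interior and be an intersection of at most $m^{H_d-H_k}$ closed half-spaces. Then every $\frac1m$-separated set of vertices of $Q$ in $[0,1]^d$ has $O(m^{d-k})$ elements.
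\end{lma}

\begin{proof}
Write the half-spaces as $\langle a,x\rangle\le b$. Call a family of half-spaces \emph{generic} if no $d+1$ of the vectors $a$ lie on an affine hyperplane. Let $F(n)$ be the largest size of a $\frac1{2m}$-separated set of vertices in $[-1,2]^d$ of a polyhedron defined by a generic family of at most $n$ half-spaces.

Each vertex of $Q$ is the unique minimizer of a linear function on $Q$, and $Q$ has interior points. So after a sufficiently small perturbation of the vectors $a$, the new polyhedron has a vertex near each vertex of $Q$. It therefore suffices to prove
\begin{equation}\label{goal}
F(m^{H_d-H_k})\lesssim m^{d-k}.
\end{equation}

We claim that there is a positive integer $c_1=c_1(d)$ such that, for $2\le k\le d$ and every integer $M\ge2$,
\begin{equation}\label{rec}
F(n)\le c_1M^{k-1}F(c_1n/M)+c(d,M)\,m^{d-k}.
\end{equation}
Assume this for the moment. Put $q=2c_1^k$ and $M=c_1q$. Then \eqref{rec} gives $F(qn)\le q^kF(n)+O(m^{d-k})$. By iteration,
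\[
F(Tn)\lesssim T^k\big(F(n)+m^{d-k}\big)\qquad\text{for all }T\ge1.
\]
With $T=m^{1/k}$, this shows that \eqref{goal} for $k$ implies \eqref{goal} for $k-1$. The case $k=d$ holds because $F(1)=0$. It remains to prove \eqref{rec}.

\emph{Types of vertices.}
Consider a generic family of $n$ half-spaces and a set $Y$ of vertices as in the definition of $F$. If $n<(d+1)M^d$, then $|Y|\le c(d,M)$. Otherwise apply (K2) to the vectors $a$, with $s=\lceil n/M^d\rceil$. We obtain at most $M^d$ classes of size $O(n/M^d)$, contained in bounded open polytopes $\Delta_i$. Let $\mathcal V$ be the list of the $O(M^d)$ vertices of these polytopes. For $u\ne0$ put
\[
I(u)=\{i:\Delta_i\cap u^\perp\ne\emptyset\},\qquad\text{so that}\quad|I(u)|\lesssim M^{d-1}.
\]
An index $i$ lies in $I(u)$ exactly when $\langle v,u\rangle$ takes both positive and negative values on the vertices $v$ of $\Delta_i$.

For each $x\in Y$, choose $d$ constraints that are tight at $x$ and have linearly independent vectors $a$. The \emph{type} of $x$ is the set $J$ of classes containing these vectors. Put
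\[
D_J=\{u\ne0:J\subset I(u)\}.
\]
This set is open and invariant under multiplication by nonzero scalars. Membership in it depends only on the signs of $\langle v,u\rangle$, $v\in\mathcal V$.

If $x\ne x'$ both have type $J$, then
\begin{equation}\label{diff}
x'-x\in D_J .
\end{equation}
Indeed, for $i\in J$ there are $a,a'\in\Delta_i$ whose constraints are tight at $x$ and $x'$ respectively. Then $\langle a,x'-x\rangle\le0\le\langle a',x'-x\rangle$, so $(x'-x)^\perp$ meets the segment $[a,a']\subset\Delta_i$.

Let $A$ be a uniformly random $d\times k$ matrix with orthonormal columns, and let $W=A\R^k$. Call $J$ \emph{wide} if $W$ meets $D_J$ with probability at least $\frac12$. Otherwise call $J$ \emph{narrow}.

\emph{Narrow types.}
For each linearly independent $k$-tuple from $\mathcal V$, let $O$ be a matrix whose columns form an orthonormal basis of its span. The variable $\det(A^TO)$ is almost surely nonzero, and its law does not depend on $O$. So, with probability at least $\frac34$, all these determinants exceed some $\eta_0(d,M)>0$ in absolute value. For a narrow type $J$, fix an $A$ with this property and with $W\cap D_J=\emptyset$.

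There is $\eta=\eta(d,M)\in(0,1)$ such that replacing $A$ by any matrix $A'$ with $\|A'-A\|\le\eta$ preserves the signs of all determinants $\det(A^Tv_1,\dots,A^Tv_k)$, $v_j\in\mathcal V$. By (K4), $A'\R^k$ also misses $D_J$. If $|y|=1$ and $|u-Ay|\le\eta$, then $u=A'y$ for $A'=A+(u-Ay)y^T$, so $u\notin D_J$. Hence every unit vector in $D_J$ is at distance at least $\eta/2$ from $W$.

By \eqref{diff} and (P), at most $c(d,M)m^{d-k}$ points of $Y$ have type $J$. The number of types is bounded in terms of $d$ and $M$. So the narrow types account for the second term of \eqref{rec}.

\emph{Wide types.}
By averaging, there is one subspace $W$ such that at least half of the points of wide type have a type $J$ with $W\cap D_J\ne\emptyset$. Let $\Lambda$ be an affine hyperplane of $W$ that misses the origin. Each such $D_J$ meets $\Lambda$ in a nonempty relatively open set.

Apply (K3) in $\Lambda$ to the zero sets of those functions $\langle v,\cdot\rangle$, $v\in\mathcal V$, that are not constant on $\Lambda$. We obtain $O(M^{k-1})$ relatively open simplices $S$ with dense union. On each $S$, only $O(M^{d-1})$ of the signs $\sgn\langle v,\cdot\rangle$ are not constant. It follows that
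\[
I(S)=\bigcup_{u\in S}I(u)\qquad\text{satisfies}\qquad|I(S)|\lesssim M^{d-1}.
\]
The classes in $I(S)$ thus contain $O(n/M)$ half-spaces in total. If $D_J$ meets $S$, then $J\subset I(S)$, and every point of type $J$ is a vertex of the polyhedron defined by these half-spaces alone. Summing over $S$ gives the first term of \eqref{rec}.
\end{proof}

\subsection{Small discrepancy forces enclosed cells}
Fix $h=h_d$, so that $1\le h\le d-1$. Let $\Omega$ be a convex partition with $N$ cells, and put
\[
m=N^{2/(2d+h)},\qquad r=1/m .
\]
A cell that meets $[0,\frac12]^d$ is \emph{long} if its diameter is at least $r$, and \emph{short} otherwise. Let $\mathcal L$ be the set of long cells.

\begin{lma}\label{balls}
Let $\gamma>0$ be small enough and $N$ large enough, both in terms of $d$. Suppose that $\E L_2^2(P_\Omega)\le\gamma m^{-2d}$. Then
\begin{equation}\label{long}
\sum_{C\in\mathcal L}\diam C\lesssim\gamma m^h,\qquad|\mathcal L|\lesssim\gamma m^{h+1}.
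\end{equation}
Moreover, there are $\gtrsim m^d$ open balls in $(0,\frac12)^d$, at mutual distance at least $r$, such that each ball contains a short cell and a neighbourhood of its boundary is covered by long cells. The implied constants do not depend on $\gamma$.
\end{lma}

\begin{proof}
We have $N^2m^{-2d}=m^h$. By \eqref{bv} and Lemma \ref{var}, the diameters of all long and short cells sum to $O(\gamma m^h)$. This gives \eqref{long}. The measure $\mu=\nu_\Omega/N$ satisfies $\|\mu-\lambda\|_D^2\le\gamma r^{2d}$.

Let $z$ be uniform in $[\frac18,\frac38]^d$, and put $B_z=z+[0,r)^d$. We may assume $(d+3)r<\frac18$. By Markov's inequality, each of the following events has probability $O(\gamma)$.
\begin{enumerate}
\item $\mu(B_z)\le r^d/2$. Here we use that $(\mu-\lambda)(B_z)$ is a signed sum of the values of $\mu-\lambda$ on $2^d$ anchored boxes. Its second moment is therefore $O(\gamma r^{2d})$.
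\item $\frac1N\sum_{C\in\mathcal L}\lambda_C(B_z)\ge r^d/2$. The mean of the left side is $O(r^d|\mathcal L|/N)$, and $|\mathcal L|\lesssim\gamma m^d\le\gamma N$.
\item The short cells that come within distance $(d+3)r$ of $z$ have total diameter at least $r$. The mean of this total is $O(\gamma m^hr^d)=O(\gamma r)$.
\end{enumerate}
So with probability at least $\frac12$ none of them occurs. Call such a point $z$ \emph{good}.

For good $z$, the failure of (1) and (2) shows that a short cell meets $B_z$. That cell lies within distance $(d+1)r$ of $z$. The radii of the spheres about $z$ that meet a cell $C$ form an interval of length at most $\diam C$. Since (3) fails, some sphere about $z$ with radius in $[(d+2)r,(d+3)r]$ meets no short cell. The cells are closed, so the same holds for a neighbourhood of this sphere. Finally, a maximal $(2d+7)r$-separated set of good points has $\gtrsim m^d$ elements.
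\end{proof}

A long cell may have very many facets, because it may touch very many short cells. We therefore enlarge it. For each pair of long cells, fix a hyperplane that separates their interiors. For $C\in\mathcal L$, let $Q_C\supset C$ be the intersection of the $|\mathcal L|-1$ resulting closed half-spaces that contain $C$. The polyhedra $Q_C$ have disjoint interiors.

Part (a) of the next lemma uses the degree argument behind Lebesgue's covering theorem. Part (b) is a local form of the fact that a polytope is not a signed combination of polyhedra containing lines; see \cite{Bar}.

\begin{lma}\label{local}
Let $U$ be one of the balls of Lemma \ref{balls}.
\begin{enumerate}
\item[(a)] Some point of $\partial U$ lies in at least $d$ long cells.
\item[(b)] Some polyhedron $Q_C$ has a vertex in $U$.
\end{enumerate}
\end{lma}

\begin{proof}
Let $p$ be an interior point of a short cell contained in $U$. It lies in no long cell.

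(a) For each $C\in\mathcal L$, choose a vector $a_C$ with $\langle a_C,x-p\rangle>0$ on $C$. Suppose that (a) fails. Then the sets $C\cap\partial U$ have open neighbourhoods in $\partial U$ on which these inequalities persist, and no $d$ of which intersect. Let $(\chi_C)$ be a partition of unity subordinate to this cover, and put $\Phi=\sum_C\chi_Ca_C$. We have $\langle\Phi(x),x-p\rangle>0$ on $\partial U$. So $\Phi/|\Phi|$ is homotopic to $x\mapsto(x-p)/|x-p|$, and it maps $\partial U$ onto the unit sphere. But its image lies in finitely many subspaces of dimension at most $d-1$. This is a contradiction.

(b) Suppose that no $Q_C$ has a vertex in $U$. The interior of $Q_C$ meets no long cell other than $C$, and long cells cover a neighbourhood of $\partial U$. Hence $Q_C\cap\partial U\subset C$. All extreme points of $Q_C\cap\overline U$ lie on $\partial U$, so $Q_C\cap\overline U\subset C$. The open set
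\[
Z=U\setminus\bigcup_{C\in\mathcal L}Q_C
\]
therefore contains $p$. Its closure lies in $U$.

Choose a nonzero linear function $\xi$ that is constant on no positive-dimensional face of any $Q_C$. Let $v$ minimize $\xi$ on $\overline Z$. Then $v\notin Z$, so $v$ lies in some of the polyhedra, say $Q_1,\dots,Q_s$. Let $T_j$ be the tangent cone of $Q_j$ with apex $v$. Since $v$ is not a vertex of $Q_j$, this cone is invariant under translations along some vector $e_j$ with $\xi(e_j)=1$.

Almost everywhere near $v$ we have $\mathbf 1_Z=1-\sum_j\mathbf 1_{T_j}$. Taking successive finite differences along $te_1,\dots,te_s$ annihilates every term on the right. So, for a fixed small $t>0$ and almost every $x$ near $v$,
\[
\sum_{J\subset\{1,\dots,s\}}(-1)^{|J|}\,\mathbf 1_Z\Big(x-t\sum_{j\in J}e_j\Big)=0 .
\]
If $\xi(x)<\xi(v)+t$, all terms with $J\ne\emptyset$ vanish by the choice of $v$. Hence $Z$ has measure zero near $v$. This is impossible, because $Z$ is open and $v\in\overline Z$.
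\end{proof}

\subsection{Proof of Theorem \ref{lower}}
Lemma \ref{var} and \eqref{bv} always give $\E L_2^2(P_\Omega)\gtrsim N^{-2}$. So we may assume that $N$ is large. Suppose that
\[
\E L_2^2(P_\Omega)\le\gamma m^{-2d}=\gamma N^{-4d/(2d+h)}
\]
with $\gamma$ small. We show that the number of balls in Lemma \ref{balls} is $O(\gamma m^d)$. For $\gamma$ small in terms of $d$, this contradicts that lemma and proves the theorem.

\emph{Case 1: $h\in\{1,2\}$.}
For each ball, take the point given by Lemma \ref{local}(a). These points are $r$-separated. If $h=1$, assign each point to a long cell containing it, together with a unit outer normal of that cell at the point.

If $h=2$, then $d\ge3$ and the point lies in at least three long cells. One of them has a tangent cone that contains at most a third of all directions. Suppose that all its unit outer normals at the point were within angle $\theta$ of one such normal $a$. The tangent cone would then contain every direction at angle at least $\frac\pi2+\theta$ from $a$. This is impossible for a small $\theta=\theta(d)>0$. The normal cone is convex and contains no line, so it contains two unit vectors at angle exactly $\theta$. Assign the point to this cell, together with these two normals.

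In both cases, split the points assigned to a cell $C$ into $O(1)$ groups, within each of which corresponding normals differ by at most a small $\eta=\eta(d)$. Let $\bar a_1,\dots,\bar a_h$ be the normals at one point of a group. If $x,x'$ belong to the group and have $j$th normals $a_j,a_j'$, then
\[
\langle a_j,x'-x\rangle\le0\le\langle a'_j,x'-x\rangle,\qquad\text{so}\qquad|\langle\bar a_j,x'-x\rangle|\le\eta|x'-x| .
\]
If $\eta$ is small enough, $x'-x$ is at distance at least $\frac12|x'-x|$ from the span of $\bar a_1,\dots,\bar a_h$. By (P), and since $d-h\ge1$, the number of points assigned to $C$ is
\[
\lesssim(m\diam C)^{d-h}\lesssim m^{d-h}\diam C .
\]
By \eqref{long}, there are $O(\gamma m^d)$ balls.

\emph{Case 2: $h=\ln d-\ln(2+\ln d)-1>2$.}
Put $k=\lceil\ln d\rceil$. Then
\[
k\ge h+1,\qquad H_d-H_k\ge\ln\frac{d+1}{k+1}\ge\ln\frac d{2+\ln d}=h+1 .
\]
By \eqref{long}, for small $\gamma$ each $Q_C$ is an intersection of at most $m^{h+1}\le m^{H_d-H_k}$ half-spaces. Lemma \ref{local}(b) gives a vertex of some $Q_C$ in each ball, and these vertices are $r$-separated. By Lemma \ref{few}, the number of balls is
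\[
\lesssim|\mathcal L|\,m^{d-k}\lesssim\gamma m^{h+1+d-k}\le\gamma m^d .
\]
This completes the proof.\qed

\section{Conclusion}\label{conclu}

For fixed $d\ge2$, convex partitions with unequal volumes improve the expected squared $L_2$-discrepancy of every convex equivolume partition by a power of $N$. The optimal exponent is $8/5$ in the square and $3/2$ in the three-dimensional cube. For large $d$ it falls short of $2$ by an amount of order $(\ln d)/d$. We have not determined the exact exponent for $d\ge4$, and we have not optimized the logarithmic factor. A natural next question is whether $h_d$ can be replaced by $g_d$ in Theorem \ref{lower}.

\end{document}
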